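# A Critical Discount Factor for Prioritized Sequence Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized Sequence Experience Replay (PSER) passes a fraction $\rho$ of a transition's priority back to its predecessors. It was introduced to make $Q$-learning converge faster than with prioritized experience replay (PER). In this paper we ask whether it converges at all when outcomes are random. We study tabular PSER on a fixed memory, with its stored, stale priorities. For a range of hyperparameters that includes the published ones, we prove that there is a critical discount factor
$$\gamma_c=\frac{1-\alpha(1-\beta)\rho}{1+\alpha(1-\beta)\rho},$$
where $\alpha$ and $\beta$ are the prioritization and importance-sampling exponents. Below $\gamma_c$, PSER converges on every memory. Above $\gamma_c$, its value estimates can be made to follow an arbitrary dynamical system forever, even with one action per state. PER converges in this setting at every discount factor. The published hyperparameters give $\gamma_c=9/11$.

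## 1 Introduction

A replay memory lets an agent learn from each transition many times, and the sampling rule decides how often. PER (Schaul et al., 2016) favors transitions with large TD error. PSER (Brittain et al., 2019) also favors the transitions that preceded them. Its authors report gains on the Atari 2600 benchmark and bound its convergence time on the Blind Cliffwalk.

The Blind Cliffwalk is deterministic, so all TD errors vanish at the solution and the sampling rule affects only speed. With random outcomes the errors persist, and the sampling rule determines the weight of each outcome. Under PSER this weight depends on TD errors later in the episode, and those depend on the current value estimates. This is a second feedback path beside bootstrapping.

In this paper we determine when that path destroys convergence. The main difficulty is that a stored priority is not a function of the current table. It jumps up when a successor is replayed and falls when its own transition is replayed, so the priorities of an episode form an interacting Markov chain. We bound the sensitivity of this chain uniformly over all episode lengths and error sizes. We then construct episodes that asymptotically attain the bound at the published hyperparameters, and use them as amplifiers to build arbitrary dynamics.

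## 2 Related Work

### 2.1 Prioritized replay

Fujimoto et al. (2020) and Pan et al. (2022) show that PER with up-to-date priorities amounts to a change of loss function. Miró López-Feliu and van Hoof (2026) quantify the resulting distortion of outcome frequencies at fixed priorities. These are the closest analyses to ours. In them, a transition's weight is set by its own error, so the update is an increasing function of that error. Such updates converge in risk-sensitive $Q$-learning (Shen et al., 2014), and our statement about PER is the expected analogue.

Szlak and Shamir (2021) prove convergence under biased replay, assuming that the replay probabilities converge. Pleiss et al. (2025) use later errors to lower a priority, and compare sampling rules under an assumption on target bias. We know of no earlier convergence theorem or counterexample for PSER with random outcomes.

### 2.2 Nonconvergence and tools

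Tabular learning is known to fail for other reasons, such as unusual credit assignment (Daley et al., 2024) or policy switching under nonuniform updates (Chen, 2026). Our Theorem 2 uses one-step updates and a single action. Its form is inspired by Smale's (1976) embedding of arbitrary dynamics in competitive systems.

We use the standard averaging method for Markov noise (Benveniste et al., 1990). Inequality (6) below is a fluctuation-response inequality from statistical physics (Dechant and Sasa, 2020; Liu and Gu, 2024). We prove the versions we need.

## 3 Convergence of Prioritized Sequence Experience Replay

### 3.1 A motivating example

Take the published values $\alpha=\beta=0.5$, $\rho=0.4$, $\eta=0.7$ and $W=5$, with $\epsilon=10^{-4}$ and $\gamma=0.99$. There is one nonterminal state and three actions.

- The action *play* returns to the state with a fair random reward $\sigma=\pm1$.
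- The behavior policy then takes the action $a_\sigma$. With equal probabilities, it returns to the state with reward $-11+3\sigma$ or terminates with reward $-11-3\sigma$.

Store each of the four two-step episodes once. The memory then has exactly the true frequencies, and PER converges to the true state value, $0$.

Now suppose the estimate $v$ of the state value is positive. The second step has errors of size $3+\gamma v/2$ after a win and $|3-\gamma v/2|$ after a loss. PSER passes these errors back, replays wins more often than losses, and pushes $v$ higher. Appendix E shows that the true solution is an unstable rest point of the mean dynamics, and that there are two more rest points with $4<|v|<20$.

### 3.2 The algorithm

A *memory* is a finite list of episodes. An episode is a finite path of transitions $(s_i,a_i,r_i,s_i')$ that ends by termination or truncation. The table $Q$ has one entry for each stored state-action pair, and every nonterminal state has at least one entry. Put $V(s)=\max_aQ(s,a)$, with $V=0$ at the terminal state, and
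$$\delta_i=r_i+\gamma V(s_i')-Q(s_i,a_i),\qquad b_i=|\delta_i|+\epsilon .$$

At step $t$, PSER draws transition $j$ with probability proportional to $p_j^\alpha$, computes $\delta_j$, and updates
$$Q(s_j,a_j)\leftarrow Q(s_j,a_j)+\xi_t\,(\epsilon/p_j)^{\alpha\beta}\delta_j,$$
$$p_j\leftarrow\max\{b_j,\eta p_j\},\qquad p_{j-l}\leftarrow\max\{p_{j-l},\rho^lb_j\}\quad(1\le l\le W).\tag{1}$$
The backward updates stay within the episode.

This is Algorithm 1 of Brittain et al. with a fixed memory, a table, batch size one and no target network. We normalize the importance weight by $\epsilon$ where they use $\min_ip_i$. The two agree whenever some stored transition has priority $\epsilon$.

Throughout, $\alpha\in(0,1]$, $\beta,\eta\in[0,1)$, $\gamma,\rho\in(0,1)$, $1\le W<\infty$ and $\epsilon>0$. Initial priorities are at least $\epsilon$. The step sizes are $\xi_t=\xi_0(1+t)^{-\omega}$, with $\xi_0\in(0,1]$ and $\omega\in(\frac12,1]$. Setting $\rho=\eta=0$ gives PER.

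### 3.3 The critical discount factor

Write $\kappa=\alpha(1-\beta)$, $L=\kappa\rho$ and $\zeta=\rho^\alpha$. Define $K\ge1$ by
$$K^2=\max\left\{1,\ \frac{2\alpha^2\zeta}{1-\zeta^2}\left(\frac{\zeta}{1+\zeta}+\frac1{1-\rho^{2-\alpha}}\right)\right\}.\tag{2}$$
For $\alpha=0.5$ and $\rho\le0.4$, the second entry is below $0.91$, so $K=1$. All proofs are in the Appendix.

**Theorem 1** Suppose $\gamma<(1-KL)/(1+KL)$. On every memory, PSER converges almost surely to a deterministic table that does not depend on the initial table or priorities. For PER this holds for every $\gamma<1$.

For the converse, let $\mathcal B\subset\mathbb R^D$ be a closed ball with $0$ in its interior. Let $F$ be any Lipschitz vector field on $\mathcal B$ that points strictly inward on the boundary. We measure time by a clock whose increments lie between two positive constant multiples of $\xi_t$, and interpolate linearly.

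A run *$(T,\nu)$-follows* $F$ if the values $X(\tau)$ of $D$ designated states satisfy two conditions:

- They start at $0$ and remain in $\mathcal B$ forever.
- For every $\tau\ge0$, the path $X(\tau+\cdot)$ stays within $\nu$, on $[0,T]$, of the solution of $\dot x=F(x)$ started at $X(\tau)$.

**Theorem 2** Suppose $\gamma>(1-L)/(1+L)$. For every such $F$ and all $T,\nu>0$, there is a memory with one action per state on which PSER, started from the zero table, $(T,\nu)$-follows $F$ with probability tending to $1$ as $\xi_0\to0$.

For example, let $F$ have an attracting periodic orbit through $0$. If $T$ is large and $\nu$ is small, the values circle near this orbit forever, although the step sizes tend to zero. Thus **whenever $K=1$, the critical discount factor is exactly $(1-L)/(1+L)$**, for all $W$, $\eta$ and $\epsilon$.

The memory in Theorem 2 is a worst case. At somewhat larger discount factors, typical memories behave in the same way.

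**Theorem 3** Suppose $\gamma>1/(1+L)$. For every such $F$ and all $T,\nu>0$, there are a finite MDP, a start distribution, a history-dependent behavior policy and an initial table with the following property. Fill the memory with $n$ independent complete episodes. Almost surely, for all large $n$, PSER on this memory $(T,\nu)$-follows $F$ with probability tending to $1$ as $\xi_0\to0$.

## 4 Analysis

The table evaluates the theorems at $\alpha=\beta=0.5$ for the three decay coefficients tested by Brittain et al. They selected $\rho=0.4$.

| $\rho$ | Always converges | Can fail | Can fail on sampled memories |
|---|---|---|---|
| 0 (PER) | $\gamma<1$ | never | never |
| **0.4** | $\gamma<9/11$ | $\gamma>9/11$ | $\gamma>10/11$ |
| 0.65 | $\gamma<0.56$ | $\gamma>0.73$ | $\gamma>0.87$ |
| 0.8 | $\gamma<0.25$ | $\gamma>2/3$ | $\gamma>5/6$ |

The threshold also says how much importance sampling is needed. At $\gamma=0.99$, $\alpha=0.5$ and $\rho=0.4$, the choice $\beta=0.975$ guarantees convergence on every memory, and $\beta=0.974$ does not.

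## 5 Discussion

The threshold has a simple reading. A change of size $1$ in the table moves a Bellman target by at most $\gamma$. It also moves a later TD error by at most $1+\gamma$, and PSER converts this into an effective target shift of up to $L(1+\gamma)$. Convergence is lost when $\gamma+L(1+\gamma)$ passes $1$.

Our results have limits. The limit in Theorem 1 need not be the optimal value function. The constructions use large rewards and large memories, and do not show that oscillation occurs on Atari. We treat only the *MAX* variant of PSER. We have not settled the case $\gamma=\gamma_c$, the exact threshold when $K>1$, or the exact threshold for sampled memories.

## 6 Conclusion

Passing priorities backward changes the stability of tabular $Q$-learning. At the published hyperparameters, PSER converges on every memory below discount factor $9/11$ and can imitate arbitrary dynamics above it. Nearly complete importance sampling restores the guarantee at the usual discount factor $0.99$.

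# Appendix

All norms are maximum norms.

## A Averaging

Freeze a positive vector $b$. The *priority process* is the continuous-time chain in which each transition $j$ *fires*, that is, applies (1), at rate $p_j^\alpha$. We use two facts, for $p,b,p',b'$ with entries in an interval $[\epsilon,M]$.

1. Firing the same transition from $(p,b)$ and $(p',b')$ gives priorities at distance at most $\max\{\|p-p'\|,\|b-b'\|\}$.
2. A fixed *reset sequence* of firings takes every $p$ to $b$. Go through each episode backward and fire each transition $k\ge1$ times, where $\eta^kM\le\epsilon$.

Hence there is a unique stationary law $\pi_b$, supported on the finitely many states reachable from $b$. In these states, $p_i$ is either $b_i$ or a larger number of the form $\eta^k\rho^lb_{i+l}$, with $k\ge0$ and $1\le l\le W$. In particular,
$$b_i\le p_i\le m_i:=\max_{0\le l\le W}\rho^lb_{i+l},$$
where indices stay in the episode. Define
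$$\mu_i(b)=\mathbb E_{\pi_b}p_i^\kappa,\qquad \Lambda(b)=\sum_i\mathbb E_{\pi_b}p_i^\alpha,\qquad H_u(Q)=\sum_{i:(s_i,a_i)=u}\delta_i\,\mu_i(b(Q)).$$
Episodes evolve independently in the priority process, so their contributions to $H$ add.

Use the clock $\tau_t=\sum_{k<t}\xi_k\epsilon^{\alpha\beta}/\Lambda(b(Q_k))$, and let $Q(\tau)$ interpolate the iterates linearly.

**Lemma 1** The functions $\mu_i$ and $H$ are locally Lipschitz. Moreover,
$$Q(\tau)=Q_0+\int_0^\tau H(Q(s))\,ds+E(\tau),$$
where $E(\tau)$ converges almost surely as $\tau\to\infty$, and $\sup_\tau\|E(\tau)\|\to0$ in probability as $\xi_0\to0$.

**Proof** Every update is a convex combination of an entry and its target. The table therefore stays in the box $\|Q\|\le\max\{\|Q_0\|,\max_i|r_i|/(1-\gamma)\}$, and the priorities stay in some $[\epsilon,M]$.

For frozen $b$, the discrete sampling chain has stationary law $\hat\pi_b(p)=\pi_b(p)\sum_ip_i^\alpha/\Lambda$. In each block of fixed length, it performs the reset sequence with probability at least some $c>0$. It is thus uniformly geometrically ergodic.

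Couple two such chains with $\|b-b'\|\le\Delta$. If their priorities are within $\Delta$, fact 1 lets us keep them so for $n$ steps, except with probability $O(n\Delta)$. If they are not, run the next block independently; both reset with probability at least $c^2$. Starting from $b$ and $b'$, the chains are therefore within $\Delta$ at each block end, except with probability $O(\Delta)$. So expectations of Lipschitz functions under $\hat\pi_b$, and hence under $\pi_b$, are Lipschitz in $b$.

Let $f(Q,p)$ be the conditional mean of $(Q_{t+1}-Q_t)/\xi_t$. Its stationary mean is $h(Q)=\epsilon^{\alpha\beta}H(Q)/\Lambda$. With $\mathsf P_Q$ the frozen kernel, put
$$g(Q,p)=\sum_{n\ge0}\big(\mathsf P_Q^nf(Q,\cdot)(p)-h(Q)\big).$$
The $n$th term is geometrically small and $O(n+1)$-Lipschitz. So $g$ is bounded, with modulus of continuity $O(\Delta\log^2(2+1/\Delta))$. Writing $p^t$ for the priorities at step $t$, we have
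$$\begin{aligned}f(Q_t,p^t)-h(Q_t)={}&[g(Q_t,p^t)-g(Q_{t+1},p^{t+1})]\\&+[g(Q_{t+1},p^{t+1})-g(Q_t,p^{t+1})]\\&+[g(Q_t,p^{t+1})-\mathbb E_tg(Q_t,p^{t+1})].\end{aligned}$$

Multiply by $\xi_t$ and sum. By summation by parts, the first series converges and has partial sums $O(\xi_0)$. The second has terms $O(\xi_t^2\log^2(2+1/\xi_t))$. The third, together with the sampling noise, is a martingale with variance $O(\sum\xi_t^2)$. Interpolation adds terms $O(\xi_t^2)$. Martingale convergence and Doob's inequality give the claims. ∎

The box is also invariant under $\dot Q=H(Q)$. By Gronwall's inequality, on $[\tau,\tau+T]$ the run differs from the solution started at $Q(\tau)$ by at most
$$C_T\sup_{\tau'\ge\tau}\|E(\tau')-E(\tau)\|.\tag{3}$$

## B Sensitivity of the priorities

Number a given transition $0$, and its successors in the episode $1,2,\dots$. For $x>b_0$, put
$$P(x)=\pi_b(p_0>x),\qquad J=\{j\ge1:\rho^jb_j>x\}.$$
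Then
$$\mu_0=b_0^\kappa+\int_{b_0}^{m_0}\kappa x^{\kappa-1}P(x)\,dx.\tag{4}$$

**Lemma 2**

(a) $P(x)$ depends only on $x$ and $(b_j)_{j\in J}$, and is unchanged when these are scaled together. For $b_0<x<m_0$, we have $P(x)\ge1/(1+\zeta)$. The function $\mu_0$ is nondecreasing in $b_0$, so $\delta_0\mu_0$ is strictly increasing in $\delta_0$.

(b) Outside a locally finite union of hyperplanes, $\mu_0$ is smooth and
$$b_0\sum_{j\ge1}\left|\frac{\partial\mu_0}{\partial b_j}\right|\le KL\,\mu_0 .$$

**Proof** We first reduce the chain to the transitions that matter at level $x$. We then bound its correlation time, deduce a bound on the derivative of $P(x)$, and integrate over $x$.

*Reduction.* Let $j\ge1$ lie outside $J$. When it fires, it offers an earlier transition $i$ at most $\rho^{j-i}b_j\le\rho^{-i}x$. This is below $b_i$ if $i\in J$, and at most $x$ if $i=0$. Therefore $(\max\{p_0,x\},(p_j)_{j\in J})$ is itself a Markov chain. In it, $j\in J$ fires at rate $p_j^\alpha$, and $0$ fires at rate $p_0^\alpha\mathbf 1\{p_0>x\}$.

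This chain does not involve $b_0$, and scaling only changes its speed. This proves the first claim of (a). Monotonicity follows from (4) and $P\le1$.

*Correlation time.* Fix $b_0<x<m_0$ and work in the reduced chain. Call $i\in\{0\}\cup J$ *active* if $m_i>b_i$. Inactive priorities are constant, and $0$ is active. For active $i$, choose $i^*\in(i,i+W]$ with $m_i=\rho^{i^*-i}b_{i^*}$. Then $i^*\in J$, and every firing of $i^*$ sets $p_i=m_i$.

Give each transition $j$ a unit Poisson process of points (time, height), and let it fire at the points of height at most $p_j^\alpha$. For $j\in J$, call a point *sure* if its height is at most $b_j^\alpha$. A sure point fires in every state. The sure points of $i^*$ have rate
$$b_{i^*}^\alpha\ge m_i^\alpha/\zeta\ge x^\alpha\zeta^{-i-1}.$$
Put $c_+=b_{0^*}^\alpha$ and $c_-=m_0^\alpha$, so that $c_-\le\zeta c_+$.

Run two copies with the same points. Go through the active $i$ in decreasing order, each time waiting for the next sure point of $i^*$. No transition influences a later one, so after this wait the copies agree forever at all indices $\ge i$. They have therefore coalesced by a stopping time $T_c$ with
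$$\mathbb ET_c\le\frac1{c_+}+x^{-\alpha}\frac{\zeta^2}{1-\zeta}.$$

Let $Z_0=0$. Set $Z_t$ to $1$ at each sure point of $0^*$, and to $0$ at each point of transition $0$ of height at most $c_-$. When $Z_t=1$, both copies have $p_0=m_0$. In particular, $P(x)\ge c_+/(c_++c_-)\ge1/(1+\zeta)$, which completes (a).

Dynkin's formula gives
$$1\ge\mathbb EZ_{T_c}=(c_++c_-)\,\mathbb E\int_0^{T_c}(1-Z_t)\,dt-c_-\mathbb ET_c .$$
It follows that
$$\mathbb E\int_0^{T_c}(1-Z_t)\,dt\le\frac1{c_+}+\frac{\zeta}{1+\zeta}\,\frac{\zeta^2x^{-\alpha}}{1-\zeta}\le\frac{\zeta x^{-\alpha}}{1-\zeta^2}.$$

Let $f=\mathbf 1\{p_0>x\}$ and $P=P(x)$. Start the copies from the stationary law conditioned on $f=1$ and on $f=0$, respectively. (If $P=1$, the next bound is trivial.) The stationary covariance of $f$ at lag $t$ is $P(1-P)$ times the difference of their means of $f$. Their values of $f$ differ only when $t<T_c$ and $Z_t=0$. Thus
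$$\int_0^\infty\operatorname{Cov}(f_0,f_t)\,dt\le P(1-P)\frac{\zeta x^{-\alpha}}{1-\zeta^2}.\tag{5}$$

*Response.* Exclude those $b$ at which two candidate values of one priority, at or above its floor and coming from different coordinates of $b$, coincide. Near any other $b$, the states can be labeled so that the jumps between labels are fixed, while priorities and rates vary smoothly. Also exclude the finitely many $x$ equal to a possible value of $p_0$ or to some $\rho^jb_j$.

Let a dot denote differentiation in a direction with $\dot b_0=0$ and $|\dot b_j|\le1$. In every labeled state, $|\dot p_j|\le1$ and $|\dot p_0|\le\rho$.

Let $\mathcal G$ be the generator of the reduced chain, $\pi$ its stationary law, and $q_j$ its nonzero firing rates. Solve $-\mathcal Gg=f-P$, and let $\nabla_jg$ be the change in $g$ when $j$ fires. Differentiating $\pi\mathcal G=0$ gives $\dot P=\mathbb E\sum_j\dot q_j\nabla_jg$. Stationarity gives
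$$\mathbb E\sum_jq_j(\nabla_jg)^2=2\,\mathbb E[g(f-P)]=2\int_0^\infty\operatorname{Cov}(f_0,f_t)\,dt .$$
By Cauchy–Schwarz,
$$\dot P^2\le2\,\mathbb E\Big[\sum_j\dot q_j^2/q_j\Big]\int_0^\infty\operatorname{Cov}(f_0,f_t)\,dt.\tag{6}$$

Now $\dot q_j^2/q_j=\alpha^2p_j^{\alpha-2}\dot p_j^2$, and $p_j>x\rho^{-j}$ for $j\in J$. Hence, whatever the length of the episode,
$$\mathbb E\sum_j\dot q_j^2/q_j\le\alpha^2x^{\alpha-2}\left(\rho^2P+\frac{\rho^{2-\alpha}}{1-\rho^{2-\alpha}}\right).$$
Combining this with (5) and (6),
$$\dot P^2\le\Big(\frac{\rho P}{x}\Big)^2\frac{2\alpha^2\zeta}{1-\zeta^2}\left(1-P+\frac{1-P}{\zeta P\,(1-\rho^{2-\alpha})}\right)\le\Big(\frac{K\rho P}{x}\Big)^2.$$
The last step uses $P\ge1/(1+\zeta)$ and (2).

*Integration.* The derivative of $\mu_0$ has one part from the priority values and one from their probabilities:
$$\dot\mu_0=\mathbb E[\kappa p_0^{\kappa-1}\dot p_0]+\int_{b_0}^{m_0}\kappa x^{\kappa-1}\dot P(x)\,dx.$$
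Since $K\ge1$,
$$|\dot\mu_0|\le KL\,\mathbb E\Big[p_0^{\kappa-1}+\int_{b_0}^{p_0}x^{\kappa-2}dx\Big].$$
The inner integral is at most $p_0^\kappa(1/b_0-1/p_0)$, so $|\dot\mu_0|\le KL\mu_0/b_0$. Taking $\dot b_j=\operatorname{sign}(\partial\mu_0/\partial b_j)$ for $j\ge1$ proves (b). ∎

The next lemma gives the extremal episodes. A large error just outside the window of transition $0$ makes transition $1$ fire very often, which keeps $p_0$ at its maximum.

**Lemma 3** Consider an episode with transitions $0,\dots,W+1$, where $\rho b_1>b_0$ and $b_j\le b_0$ for $2\le j\le W$. As $b_{W+1}\to\infty$,
$$\mu_0\to(\rho b_1)^\kappa,\qquad \mu_1/b_{W+1}^\kappa\to C,$$
uniformly when the other $b_j$ are bounded. The constant $C>0$ depends only on the hyperparameters.

**Proof** We have $m_0=\rho b_1$, and eventually $m_1=\rho^Wb_{W+1}$. Put $\lambda=b_{W+1}^\alpha$. A firing of $W+1$ raises $p_1$ to $m_1$, where it stays until $1$ fires. So from any state, transition $1$ fires within time $2/\lambda$ with probability bounded below.

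The rate of transition $0$ is bounded. In an interval of length $\lambda^{-1/2}$, therefore, transition $1$ fires and transition $0$ does not, with probability tending to $1$. At the end of such an interval, $p_0=m_0$. This gives the first limit.

Now apply Lemma 2(a) to transition $1$. Above level $b_1$, only transition $W+1$ matters, so the tail probability of $p_1$ is a function of $x/b_{W+1}$. This function is at least $1/2$ below $\rho^W$ and vanishes above it. Formula (4) gives the second limit. ∎

## C Proof of Theorem 1

Let $\psi_i=\delta_i\mu_i$, viewed as a function of the vector $\delta$. Consider a displacement $\Delta$ with $\Delta_i+KL\|\Delta\|<0$. By Lemma 2, along a generic segment in this direction, the derivative of $\psi_i$ is at most $\mu_i(\Delta_i+KL\|\Delta\|)$. Since $\mu_i\ge\epsilon^\kappa$,
$$\psi_i(\delta+\Delta)-\psi_i(\delta)\le\epsilon^\kappa(\Delta_i+KL\|\Delta\|).\tag{7}$$
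By continuity, this holds for every $\delta$. For PER, $\mu_i=b_i^\kappa$, and (7) holds with $KL$ replaced by $0$.

Take tables with $\|Q'-Q\|=d>0$, and an entry $u$ attaining this norm, say $Q'_u-Q_u=d$. The TD errors differ by a vector with $\|\Delta\|\le(1+\gamma)d$. For every transition $i$ from $u$, we have $\Delta_i\le-(1-\gamma)d$. By hypothesis, $c=1-\gamma-KL(1+\gamma)$ is positive, so (7) gives
$$H_u(Q')-H_u(Q)\le-\epsilon^\kappa c\,d.$$

The flow of $H$ therefore contracts distances at exponential rate $\epsilon^\kappa c$, and has a unique rest point $\bar Q$. By Lemma 1 and (3), almost surely
$$\|Q(n+1)-\bar Q\|\le e^{-\epsilon^\kappa c}\|Q(n)-\bar Q\|+o(1).$$
So $Q(n)\to\bar Q$, and (3) covers the times in between. ∎

## D Proofs of Theorems 2 and 3

We first build four kinds of gates from episodes. We then show that networks of these gates approximate every continuous function. Finally, we feed a network's output back to its input.

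### D.1 Gates

Until Section D.4 each state has one action, so the table is $V$. Put $\phi(t)=t(|t|+\epsilon)^\kappa$. This is an odd $C^1$ bijection with positive derivative. A one-step episode contributes $\phi(\delta)$ to $H$.

A *gate* is a new state $u$ together with finitely many episodes that start at $u$ and then visit only older states. Let $G_u$ be their contribution to $H_u$. By Lemma 2(a), it decreases strictly in $V(u)$.

The gate *realizes* a function $g$ of the older values if the following holds. For every compact set of those values and every $\nu>0$, its rewards can be chosen so that, throughout that set, $G_u>0$ at $V(u)=g-\nu$ and $G_u<0$ at $V(u)=g+\nu$.

**Copy.** One step $u\to y$ with reward $c$ realizes $c+\gamma V(y)$. Taking $y$ terminal gives the constants.

**Average.** The one-step episodes $u\to y$ and $u\to z$, with zero rewards, realize $\gamma(V(y)+V(z))/2$.

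**Nonlinearity.** Take one step $u\to y$ and two copies of a step from $u$ to the terminal state, all with zero rewards. This realizes $A(\gamma V(y))$, where the $C^1$ function $A$ is defined by
$$\phi(t-A(t))=2\phi(A(t)).$$
We have $A(t)/t\to1/3$ as $t\to0$, and $A(t)/t\to1/(1+2^{1/(1+\kappa)})\neq1/3$ as $t\to\infty$. So $A$ is not a polynomial.

**Amplifier.** Let $R$ be large and $S=(R+\sqrt R)/\rho$. For each $\sigma=\pm1$, store the episode
$$u\to y\to z\to z\to\dots\to z$$
with $W+2$ transitions and rewards $\sigma R,\,-\sigma S,\,0,\dots,0,\,R'$.

Put $d=\gamma V(y)-V(u)$ and $e=\gamma V(z)-V(y)$. For bounded values and large $R$, we have $\delta_0=\sigma R+d$ and $b_1=S-\sigma e+\epsilon$, and Lemma 3 applies. As $R'\to\infty$,
$$G_u\to\sum_{\sigma=\pm1}(\sigma R+d)\big(R+\sqrt R+\rho\epsilon-\sigma\rho e\big)^\kappa=2R^\kappa\big(d-Le+o(1)\big),$$
where $o(1)$ refers to $R\to\infty$. Both limits are uniform on compact sets. So the amplifier realizes
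$$(\gamma+L)V(y)-\gamma L\,V(z).\tag{8}$$

### D.2 Networks

Take $D$ input states with values $x\in\mathcal B$, which only copy gates may read. In a finite acyclic network of gates, composing the realized functions gives each gate an *ideal value* $f_u(x)$, of class $C^1$. Let $\mathcal F$ be the uniform closure of all ideal values. It contains the constants and the functions $\gamma x_k$, and is closed under the four gate operations. We claim that $\mathcal F=C(\mathcal B)$.

Let $\mathcal M=\{m\in\mathbb R:m\mathcal F\subset\mathcal F\}$. This set is closed, contains $0$ and $1$, and is closed under multiplication by $\gamma$. Apply (8) to $m,m'\in\mathcal M$ in both orders. The results lie in $\mathcal M$ and differ by
$$(\gamma+L+\gamma L)(m-m').$$
The hypothesis of Theorem 2 says that this factor exceeds $1$, so $\mathcal M$ is unbounded. It is unbounded in both directions, since (8) also gives $-\gamma Lm\in\mathcal M$.

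Given $t\neq0$ and $k\ge1$, we can thus find $m\in\mathcal M$ with $\gamma^km/t\in[1,1/\gamma]$. Averaging $k$ times gives $j\gamma^km/2^k\in\mathcal M$ for $0\le j\le2^k$. One of these numbers is within $|t|/(\gamma2^k)$ of $t$. Hence $\mathcal M=\mathbb R$.

So $\mathcal F$ is a vector space containing all the functions $A(\langle v,x\rangle+c)$. When $A$ is continuous and not a polynomial, their span is dense in the continuous functions on any compact set (Leshno et al., 1993). This proves the claim.

### D.3 Proof of Theorem 2

Fix a small $\nu'>0$. By Section D.2, there is a network with outputs $o_1,\dots,o_D$ such that
$$|\phi(\gamma f_{o_k}(x)-x_k)-F_k(x)|<\nu'\quad\text{on }\mathcal B.$$
Store a single zero-reward step from the $k$th input state to $o_k$. No other transition leaves an input state. The input coordinates $H_x$ of $H$ are therefore $\phi(\gamma V(o_k)-x_k)$.

Consider the compact set
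$$\mathcal T=\{V:\ x\in\mathcal B,\ |V(u)-f_u(x)|\le2\nu_u\text{ for every gate }u\}.$$
Choose the tolerances $\nu_u\in(0,1]$ from the newest gate to the oldest. By uniform continuity, we can ensure that on $\mathcal T$ we have $\|H_x-F(x)\|<\nu'$, and that the function realized by each gate $u$ is within $\nu_u$ of $f_u(x)$. Then choose the rewards so that gate $u$ has accuracy $\nu_u$. On the face $V(u)-f_u(x)=\pm2\nu_u$, the function $G_u$ now has strict sign $\mp$.

Store the episodes of gate $u$ exactly $n_u$ times, again choosing from newest to oldest. Along the flow of $H$,
$$\frac{d}{d\tau}\big(V(u)-f_u(x)\big)=n_uG_u+(\text{terms from newer amplifiers})-\nabla f_u\cdot H_x .$$
The last two terms are bounded on $\mathcal T$, independently of $n_u$ and of all older multiplicities. For large $n_u$, the field therefore points strictly inward on both faces of gate $u$. For small $\nu'$, it also points strictly inward where $x\in\partial\mathcal B$.

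Start at the table $\Phi$ given by $x=0$ and $V(u)=f_u(0)$. A slightly smaller set $\mathcal T'$ of the same form contains $\Phi$ and also has strictly inward faces. The time-one flow maps $\mathcal T'$ into a compact subset of its interior.

If $\sup\|E\|$ is small enough, then (3) and induction keep the run in $\mathcal T'$ at all integer times, and in $\mathcal T$ at all times. On this event,
$$\Big\|X(\tau+s)-X(\tau)-\int_\tau^{\tau+s}F(X)\Big\|\le\nu's+2\sup\|E\|.$$
For small $\nu'$ and small $\sup\|E\|$, Gronwall's inequality shows that the run $(T,\nu)$-follows $F$. By Lemma 1, this has probability tending to $1$ as $\xi_0\to0$.

To start from zero, we use potential shaping (Ng et al., 1999). Replace every reward $r_i$ by $r_i+\gamma\Phi(s_i')-\Phi(s_i)$. The new TD errors at $V$ equal the old ones at $V+\Phi$, and $\Phi$ vanishes on the input states. ∎

### D.4 Proof of Theorem 3

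We modify the construction so that every action has a single outcome law.

Each input state and each gate has a *main* action. For input states and one-step gates, its outcome is uniform over the episodes listed above. All other actions are *auxiliary* and carry a penalty $-B$. We take $B$ so large that they are never greedy on $\mathcal T$. An episode that would have been truncated now ends with an auxiliary action that terminates with reward $-B$.

Let $o$ be a constant gate with value $0$. We also use auxiliary actions that move to $o$ with reward $-B$. Initialize these entries, the deterministic terminating entries just added, and the main entry of $o$ with zero TD error. They do not move while the run is in $\mathcal T$, so we treat them as constants. They raise no other priority, because $\rho^l\epsilon<\epsilon$.

The new amplifier has inputs $y,z_+,z_-$. Its episode uses independent fair signs $\sigma,\chi,\chi'$.

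- Transition $0$ is the main action of $u$. It moves to $y$ with reward $\sigma R$.
- Transition $1$ is an auxiliary action reserved for $(u,\sigma)$. It moves to $z_\chi$ with reward $-B+\sigma\chi S$.
- Transitions $2,\dots,W$ move to $o$.
- Transition $W+1$ is an auxiliary action reserved for $u$. It terminates with reward $-B+\chi'R'$.

Treat each reserved entry as a further gate, and define each $G$ by averaging over the signs. By symmetry, an entry used at step $W+1$ realizes the constant $-B$.

Let $d'$ be $-B+\gamma(V(z_+)+V(z_-))/2$ minus the entry reserved for $(u,\sigma)$. Put $e=\gamma(V(z_+)-V(z_-))/2$. Then
$$\delta_1=\sigma\chi S+\chi e+d',\qquad b_1=S+\sigma e+\sigma\chi d'+\epsilon .$$
By Lemma 3, the mean of $\delta_1\mu_1/(R')^\kappa$ given $\sigma$ tends to $Cd'$ as $R'\to\infty$. So this entry realizes $-B+\gamma(V(z_+)+V(z_-))/2$.

Lemma 3 also gives $\mu_0\to(\rho b_1)^\kappa$. Expand as in Section D.1; the first-order terms in $d'$ cancel on averaging over $\chi$. The mean of $\delta_0\mu_0/R^\kappa$ tends to $\gamma V(y)-V(u)+Le$. So the main entry realizes
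$$\gamma V(y)+\tfrac12\gamma L\big(V(z_+)-V(z_-)\big).$$

The inputs $(m,m,m')$ and $(m',m',m)$ give outputs that differ by $\gamma(1+L)(m-m')$, and $\gamma(1+L)>1$. The input $(0,0,m)$ gives $-\gamma Lm/2$. So the argument of Section D.2 applies.

Choose the network, tolerances, rewards and weights $n_u$ as in Section D.3, giving reserved entries the weight of their amplifier. Each moving entry now receives contributions from only one family of episodes. Take $\Phi$ as the initial table. Start an episode at $u$ with probability proportional to $n_u$, with weight $1$ for each input state.

There are finitely many possible episodes. By the law of large numbers, the field of a memory of $n$ episodes, multiplied by $\sum_un_u/n$, converges almost surely to the constructed field, uniformly on $\mathcal T$. Section D.3 uses only strict inequalities on compact sets, so these hold for all large $n$. Rescaling the clock by a constant finishes the proof. ∎

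## E The motivating example

Write $v$ for the entry of *play*, and put $d_\sigma=-11+\gamma v/2-Q(a_\sigma)$. When $d_\pm=0$ and $|v|\le20$, *play* is strictly greedy and the entries of $a_\pm$ are at rest. There,
$$H_{\rm play}=2\sum_\sigma\delta_0\mu_0,\qquad\delta_0=\sigma-0.01v,\qquad b_1=|3+0.495\,\sigma v|+\epsilon .$$
This function is odd in $v$. Lemma 2(a) and (4) give
$$\frac{\zeta b_0^\kappa+m_0^\kappa}{1+\zeta}\le\mu_0\le m_0^\kappa .$$

At $v=4$, the two terms $\delta_0\mu_0$ are at least $1.066$ and $-1.051$. At $v=20$, they are at most $1.207$ and $-1.255$. So there are rest points at $0$ and at $\pm v^*$, for some $v^*\in(4,20)$.

Near $v=0$ we have $\eta\rho b_1<b_0<\rho b_1$. Then $p_0$ is a two-state chain, and the lower bound on $\mu_0$ is an equality. At $v=0$, each term $\delta_0\mu_0$ has slope
$$-0.01\Big(\mu_0+\frac{\partial\mu_0}{\partial b_0}\Big)+0.495\,\frac{\partial\mu_0}{\partial b_1}>-0.0113+0.0264>0.$$
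Since $H_{\rm play}$ is even in each $d_\sigma$, its positive slope in $v$ is an eigenvalue of the Jacobian. The true solution is therefore unstable.
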